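# A short proof for square packing with conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In square packing with conflicts, squares must be placed axis-parallel into as few unit square bins as possible, and squares that are adjacent in a given conflict graph may not share a bin. Epstein, Levin and van Stee showed that the problem has a polynomial time 3.2744-approximation when the conflict graph is perfect. We give a short proof of their theorem, with the smaller ratio $\frac{38}{15}+\ln\frac{15}{8}<3.162$. Like theirs, the ratio is absolute, and it holds for every class of conflict graphs that can be colored optimally in polynomial time. The only result used without proof is that perfect graphs form such a class.

## 1 Introduction

Square packing with conflicts combines a geometric packing problem with graph coloring. An input is a graph $G=(V,E)$ on $n\ge 1$ vertices, called items, where item $i$ is a square of rational side $s_i\in[0,1]$. A set of items *fits* if its squares can be placed in a unit square bin, parallel to the axes and with disjoint interiors. A set is *feasible* if it fits and is independent in $G$. The task is to partition $V$ into as few feasible sets as possible and to output a placement for each of them.

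We write $\mathrm{OPT}$ for the minimum number of bins. A $\rho$-approximation is a polynomial time algorithm that uses at most $\rho\cdot\mathrm{OPT}$ bins on every input, with no additive constant. Every packing is a coloring, so $\chi(G)\le\mathrm{OPT}$. When all sides are zero the problem is exactly graph coloring, which is the reason for restricting $G$. A perfect graph can be colored with $\chi(G)$ colors in polynomial time [7].

**Squares without conflicts.** Deciding whether a set of squares fits is NP-hard [11], so no ratio below 2 is possible unless $P=NP$. Van Stee [14] attained the ratio 2. Moon and Moser [13] proved that squares of total area at most $\frac12$ always fit, and Meir and Moser [12] refined this bound in terms of the largest side.

**Conflicts in one dimension.** Jansen and Öhring [9] proposed coloring the graph and packing the color classes separately, and obtained the ratio 2.7 for perfect graphs. Epstein and Levin [5] reached 2.5 by first removing pairs of items chosen by a matching. Doron-Arad and Shachnai [4] reached 2.445. One of their subroutines approximately maximizes the total size added to the bins of the largest items, and then colors the remainder.

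**Squares with conflicts.** The main result of Epstein, Levin and van Stee [6, Theorem 4] is the ratio 3.274394 for perfect graphs. We know of no other proof and no later improvement. Their argument uses a special one-bin algorithm, whose area guarantee of $6/11$ is proved by a case analysis with several quadratic minimizations. A second case analysis handles the packing of a color class. Five preprocessing routines are then compared, one based on matching and four on the set packing algorithm of [8]. The ratio comes from a numerical optimization over twenty types of bins. The same paper gives a separate $(2+\varepsilon)$-approximation for bipartite graphs, which we do not revisit.

**Our results.** We show that, given any conflict graph and a proper coloring of it with $k$ colors, one can find in polynomial time a packing into at most $k+2.162\cdot\mathrm{OPT}$ bins. An optimal coloring then gives the ratio 3.162. The algorithm repeatedly removes a heaviest feasible set of large items, and packs the rest of each color class in horizontal slices. The greedy step is strong enough that crude weights and an easy area guarantee of $2/5$ suffice. We need no classification of optimal bins and no computer calculation.

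The outline of preprocessing, using weights, and paying one extra bin per color comes from [5, 6]. The slice estimate in Section 2 is due to [12, 13], and stacking slices into bins goes back to [3]. The analysis of the preprocessing is the classical one for greedy set cover [10], stopped early as in Zelikovsky's relative greedy method [15]. Chekuri and Khanna [2] used greedy covering by sets of bounded size for vector packing. Bansal, Caprara and Sviridenko [1] obtained logarithmic improvements for packing problems by completing a partial cover with a second algorithm. Our contribution is to combine these ideas so that the case analyses of [6] are no longer needed.

## 2 Slices and an area guarantee

Let $a(X)$ denote the total area of a set $X$ of items. An item is *small* if its side is at most $\frac1{16}$, and *large* otherwise. A large item is *big* if its side exceeds $\frac12$.

NEXT FIT DECREASING (NFD) takes the items of $X$ in order of nonincreasing side and places them from left to right in slices of width 1. It starts a new slice whenever the next item would exceed this width. The height of a slice is the side of its first item. Let $H(X)$ be the total height of the slices, with $H(\emptyset)=0$.

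**Lemma 1 (after [12, 13])** *Let $X$ be a set with no big item.*

*(a) $H(X)\le 2a(X)+\frac18$.*

*(b) If all items of $X$ are small, then $H(X)\le\frac{16}{15}a(X)+\frac1{16}$.*

*(c) If $a(X)\le\frac12$, then $H(X)\le 1$, and so $X$ fits.*

**Proof** Assume $X\neq\emptyset$, and let $x=h_1\ge\dots\ge h_q$ be the heights of the slices. For $j<q$, consider the items of slice $j$ other than its first, together with the first item of slice $j+1$. Their sides sum to more than $1-h_j\ge 1-x$, and each side is at least $h_{j+1}$. Their area is therefore at least $(1-x)h_{j+1}$. These $q-1$ sets are disjoint and avoid the first item of $X$, so summing over $j$ gives
$$H(X)\le x+\frac{a(X)-x^2}{1-x}.$$
Part (a) follows from $\frac1{1-x}\le2$ and $x-2x^2\le\frac18$. Part (b) follows from $x\le\frac1{16}$. For (c), use $a(X)-x^2\le\frac12-x^2\le(1-x)^2$. □

**Lemma 2** *If $X$ has no big item and $a(X)\ge\frac25$, then some subset of $X$ of area at least $\frac25$ fits.*

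**Proof** Let $Y\subseteq X$ be inclusion-minimal with $a(Y)\ge\frac25$. If $|Y|\le4$, give each item its own quadrant of the bin. Otherwise, deleting a smallest item of $Y$ leaves area at least $\frac45a(Y)$. By minimality $\frac45a(Y)<\frac25$, so $a(Y)<\frac12$ and Lemma 1(c) applies. □

## 3 An algorithm for perfect graphs

### 3.1 Packing one color class

The following procedure receives a set $L$ of large items with no big item and with $a(L)<\frac25$, and a set $S$ of small items.

**Algorithm Stack:**

1. Apply NFD to $L$ and stack all its slices at the bottom of one bin. This is possible because $H(L)<\frac45+\frac18<1$ by Lemma 1(a).
2. Apply NFD to $S$. Put these slices one at a time on top of the current stack, moving to a new bin whenever the height would exceed 1.

**Lemma 3** *Stack uses at most $1+\frac52a(L)+\frac43a(S)$ bins.*

**Proof** Let $m$ be the number of bins, and assume $m\ge2$. Every bin after the first is opened by a slice of height at most $\frac1{16}$ for which the previous bin had no room. Hence each of the first $m-2$ stacks is higher than $\frac{15}{16}$, and the last two have total height more than 1. By Lemma 1(a) and (b),
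$$\tfrac{15}{16}(m-2)+1<H(L)+H(S)\le 2a(L)+\tfrac{16}{15}a(S)+\tfrac3{16}.$$
Therefore
$$2a(L)+\tfrac{16}{15}a(S)>\tfrac{15}{16}(m-2)+\tfrac{13}{16}\ge\tfrac45(m-1).$$
Multiplying by $\frac54$ proves the lemma. □

### 3.2 The complete algorithm

Give each big item weight 1, and give every other large item $i$ weight $\frac52s_i^2$. Let $w(X)$ denote the total weight of a set $X$ of large items. The algorithm receives the input together with a proper coloring of $G$.

**Algorithm Greedy Preprocessing (GP):**

1. While the unpacked large items contain a feasible set of weight at least 1, choose such a set of maximum weight and pack it in a new bin.
2. For each color, apply Stack to the unpacked items of that color, using new bins.

We first check that Stack is applicable in Step 2. A big item alone is a feasible set of weight 1, so no big item remains. The remaining large items of any one color have area less than $\frac25$. Otherwise, by Lemma 2, they would contain a subset of weight at least 1 that fits. This subset is independent, so Step 1 would not have stopped. Finally, each bin of Step 2 holds items of a single color, so the output is valid.

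The running time is polynomial. A bin holds fewer than 256 large items, by area, so Step 1 has polynomially many candidate sets. To test whether a candidate fits, note that in a placement minimizing the sum of all coordinates, no square can slide left or down. Each coordinate of a lower left corner is then the sum of the sides of a subset of the candidate. Thus only a constant number of placements need to be tried for each candidate.

Let $W$ be the total weight of all large items. Let $t$ be the number of bins used in Step 1, and let $R$ be the weight of the large items that remain after it.

**Lemma 4** *For every $\lambda\in(0,1]$ we have $t+R\le\lambda W+\mathrm{OPT}\cdot\ln\frac1\lambda$.*

**Proof** Write $N=\mathrm{OPT}$. Let $R_j$ be the weight of the unpacked large items after $j$ iterations, so that $R_0=W$ and $R_t=R$. An optimal packing splits these items into $N$ feasible sets (possibly empty), and one of them has weight at least $R_j/N$. The greedy choice and the stopping rule therefore give
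$$R_{j-1}-R_j\ge\max\{1,R_{j-1}/N\}\quad(1\le j\le t),\qquad R<N.$$
Consider the nonincreasing function $f(z)=1/\max\{1,z/N\}$. Its integral over $[R_j,R_{j-1}]$ is at least $(R_{j-1}-R_j)f(R_{j-1})\ge1$, and its integral over $[0,R]$ equals $R$. Moreover, $f(z)-\lambda$ is nonnegative for $z\le N/\lambda$ and negative for larger $z$. Hence
$$t+R\le\int_0^W f(z)\,dz\le\lambda W+\int_0^{N/\lambda}\bigl(f(z)-\lambda\bigr)\,dz=\lambda W+N\ln\frac1\lambda. \qquad\square$$

**Theorem 1** *Given a proper $k$-coloring of the conflict graph, GP finds in polynomial time a packing into at most*
$$k+\left(\tfrac{23}{15}+\ln\tfrac{15}{8}\right)\mathrm{OPT}$$
*bins. Consequently, square packing with conflicts has an approximation algorithm with absolute ratio at most $\frac{38}{15}+\ln\frac{15}{8}<3.162$ on perfect graphs, and on every class of graphs that can be colored optimally in polynomial time.*

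**Proof** Let $A$ be the total area of the small items. A big item $i$ has weight $1\le\frac52s_i^2+\frac38$. No two big items share a bin, so there are at most $\mathrm{OPT}$ of them. Since also $a(V)\le\mathrm{OPT}$,
$$W+\tfrac52A\le\tfrac52a(V)+\tfrac38\mathrm{OPT}\le\tfrac{23}{8}\mathrm{OPT}.$$
Summing Lemma 3 over the colors shows that Step 2 uses at most $k+R+\frac43A$ bins. By Lemma 4 with $\lambda=\frac8{15}$, the total number of bins is at most
$$k+t+R+\tfrac43A\;\le\;k+\tfrac8{15}\left(W+\tfrac52A\right)+\mathrm{OPT}\cdot\ln\tfrac{15}{8}\;\le\;k+\left(\tfrac{23}{15}+\ln\tfrac{15}{8}\right)\mathrm{OPT}.$$
For the second statement, use a coloring with $k=\chi(G)\le\mathrm{OPT}$ colors. For perfect graphs, such a coloring can be computed in polynomial time [7]. □

## 4 Conclusion

One greedy step followed by packing in slices proves the perfect graph theorem of [6] and lowers its ratio from 3.2744 to 3.162. The constants were chosen to keep the calculations short. The enumeration in Step 1 makes the running time a polynomial of very high degree, whereas the slightly weaker ratio 3.277344 of [6, Theorem 3] needs only a matching as preprocessing. It would be interesting to reach our ratio with comparably fast preprocessing, and to narrow the gap to the lower bound of 2.
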